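\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\bar T}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\pro}{\operatorname{Pr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Time-Limited $\mathcal H_2$-Optimality Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model order reduction on a finite time interval leads to the minimization of a time-limited $\mathcal H_2$-error. Goyal and Redmann found first-order necessary conditions for this problem, in a Gramian form and in an equivalent Kronecker form. We give a short proof of their theorem under their assumptions: the reduced state matrix is diagonalizable, and none of its eigenvalues is the negative of an eigenvalue of the original or the reduced state matrix. Repeated and complex eigenvalues are allowed. The proof consists of one real variation, which commutes with the reduced state matrix, and one integration by parts. No Gramian or matrix equation is differentiated, and no formula for the norm is needed beyond its definition. We also obtain a short derivation of their formulas for the residuals of the time-limited IRKA-type algorithm, whenever the inverses in these formulas exist.
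\end{abstract}

\section{Introduction}

Let a linear time-invariant system
\begin{equation}\label{sys}
\Sigma:\quad \dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\qquad y(t)=Cx(t)
\end{equation}
be given, with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. Model order reduction replaces it by a system
\begin{equation}\label{red}
\hat\Sigma:\quad \dot{\hat x}(t)=\hat A\hat x(t)+\hat Bu(t),\quad \hat x(0)=0,\qquad \hat y(t)=\hat C\hat x(t)
\end{equation}
with real matrices and a smaller state dimension $r$. For the $\mathcal H_2$-error on $[0,\infty)$, necessary conditions for an optimal $\hat\Sigma$ are due to Meier and Luenberger \cite{ML} and to Wilson \cite{W}. They underlie the iterative rational Krylov algorithm (IRKA) \cite{GAB}. Goyal and Redmann \cite{GR} treated a finite interval $[0,\T]$. Their main result, \cite[Theorem~3.2]{GR}, gives three necessary conditions in a Gramian form and in a Kronecker form. Its proof expresses the error through Gramians in two ways, differentiates the Sylvester equations of these Gramians, eliminates the derivatives by adjoint equations, and finally vectorizes the outcome.

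Other derivations have appeared since. Sinani and Gugercin \cite{SG} obtain interpolation conditions by differentiating a pole-residue expansion of the error, for systems with simple poles. Das, Krishnaswamy and Majhi \cite{DKM22} compute the full gradient, even for non-diagonalizable $\hat A$, from perturbed Sylvester equations and the Fr\'echet derivative of the matrix exponential. Closest to the present note is \cite[Theorem~3.2]{DKM21}. There, for simple reduced poles, the interpolation conditions follow from orthogonality relations, each proved by a complex perturbation of one mode with a suitably chosen phase. To arrive at the theorem of \cite{GR} along this route, one still has to convert interpolation conditions into Gramian conditions, see \cite[Appendix]{DKM22} and \cite{ZSD}, and these into the Kronecker form.

We also start from the orthogonality of the error to the first variations of the model. This principle is classical \cite{AW,ML}; see \cite{GAB,MBDG} for modern accounts. We simplify the argument in two places. First, we vary $\hat A$ in a real direction that commutes with it. One differentiation then gives all three orthogonality relations, with no separate treatment of repeated or complex conjugate eigenvalues. Second, we observe that each side of each condition in \cite{GR}, in either form, is up to sign and vectorization a moment of an impulse response. Hence, there is nothing to convert, and necessity and equivalence are proved at once.

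Section~\ref{sec:setting} fixes the setting. In Section~\ref{sec:conditions}, we prove the optimality conditions and then the residual formulas of \cite[Theorem~3.3]{GR}. Both theorems are due to Goyal and Redmann, and our contribution lies in the proofs, which use no result of the papers above.

\section{Time-Limited Error and Setting}\label{sec:setting}

Throughout, $e_i$ is a unit vector and $I$ an identity matrix of suitable size, $\Lambda(\cdot)$ is the spectrum, and transposition never includes complex conjugation. We use the standard rules
\begin{equation}\label{kron}
\vect(XYZ)=(Z^T\otimes X)\vect(Y),\qquad
\expn^{(M\otimes I+I\otimes N)t}=\expn^{Mt}\otimes\expn^{Nt},
\end{equation}
and the fact that the eigenvalues of $M\otimes I+I\otimes N$ are the sums of those of $M$ and $N$. For every square matrix $M$, direct integration and integration by parts give
\begin{equation}\label{int}
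M\int_0^{\T}\expn^{Mt}dt=\expn^{M\T}-I,\qquad
-M\int_0^{\T}t\expn^{Mt}dt=\int_0^{\T}\expn^{Mt}dt-\T\expn^{M\T}.
\end{equation}

Let $h(t)=C\expn^{At}B$ and $\hat h(t)=\hat C\expn^{\hat At}\hat B$ be the impulse responses of \eqref{sys} and \eqref{red}. We call $\hat\Sigma$ \emph{locally optimal} if $(\hat A,\hat B,\hat C)$ is a local minimizer, among real triples of the same size, of
\[
\|\Sigma-\hat\Sigma\|_{\mathcal H_{2,\T}}^2=\int_0^{\T}\|h(t)-\hat h(t)\|_F^2\,dt .
\]
(A local minimizer among the triples with Hurwitz or diagonalizable $\hat A$ is also one in this sense, since the first class is open and the second is dense.) As in \cite{GR}, we assume that
\begin{equation}\label{diag}
\hat A=S^{-1}DS,\qquad D=\diag(\lambda_1,\dots,\lambda_r),\qquad S\in\C^{r\times r},
\end{equation}
and that
\begin{equation}\label{spec}
\Lambda(-D)\cap\Lambda(A)=\emptyset,\qquad \Lambda(-D)\cap\Lambda(\hat A)=\emptyset .
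\end{equation}
Assumption \eqref{spec} only makes the expressions below well defined. Stability of $A$ is not needed. We put
\[
\tilde B=S\hat B,\qquad \tilde C=\hat CS^{-1},\qquad b_i=\tilde B^Te_i,\qquad c_i=\tilde Ce_i .
\]

The cross Gramians in which the conditions are written are
\begin{equation}\label{gram}
\tilde P_{2,\T}=\int_0^{\T}\expn^{At}B\tilde B^T\expn^{Dt}dt,\qquad
\tilde Q_{2,\T}=\int_0^{\T}\expn^{Dt}\tilde C^TC\expn^{At}dt,
\end{equation}
and the unique solution $\tilde Q_{2,\infty}$ of
\begin{equation}\label{Qinf}
D\tilde Q_{2,\infty}+\tilde Q_{2,\infty}A=-\tilde C^TC .
\end{equation}
Replacing $(A,B,C)$ by $(D,\tilde B,\tilde C)$ in \eqref{gram} and \eqref{Qinf} defines $\tilde P_{\T}$, $\tilde Q_{\T}$ and $\tilde Q_\infty$. These are the six Gramians of \cite{GR}.\footnote{Numbering refers to the arXiv version of \cite{GR}, which has two misprints at this point. Its display defining $\tilde Q_{2,\infty}$ has $A^T$ in place of $A$, and the last factor in its equation (20) reads $\expn^{D\T}$ in place of $\expn^{A\T}$. Our definitions are those used in its computations and in its Kronecker formulas.}

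For the Kronecker form, let $K=I\otimes D+A\otimes I$ and $\Pi_i=I\otimes e_ie_i^T$, and set
\begin{align*}
F_c&=(I\otimes C)\,[I\otimes A+D\otimes I]^{-1}\big(\expn^{D\T}\tilde B\otimes\expn^{A\T}B-\tilde B\otimes B\big)\vect(I),\\
F_b&=(B^T\otimes I)\,K^{-T}\big(\expn^{A^T\T}C^T\otimes\expn^{D\T}\tilde C^T-C^T\otimes\tilde C^T\big)\vect(I),\\
F_\lambda^i&=\vect^T(I)(C\otimes\tilde C)K^{-1}\Pi_i\\
&\qquad\times\Big(K^{-1}\big(\expn^{A\T}B\otimes\expn^{D\T}\tilde B-B\otimes\tilde B\big)-\T\expn^{A\T}B\otimes\expn^{D\T}\tilde B\Big)\vect(I).
\end{align*}
A hat on $K$, $F_c$, $F_b$, $F_\lambda^i$ or a later abbreviation means that $(A,B,C)$ is replaced by $(\hat A,\hat B,\hat C)$, while $D$, $\tilde B$ and $\tilde C$ are kept.

\section{Necessary Conditions for Optimality and Residuals of the Iteration}\label{sec:conditions}

For a continuous function $g:[0,\T]\to\C^{p\times m}$, we introduce the moments
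\begin{gather*}
M_c(g)=\int_0^{\T}g(t)\tilde B^T\expn^{Dt}dt,\qquad
M_b(g)=\int_0^{\T}\expn^{Dt}\tilde C^Tg(t)\,dt,\\
M_\lambda^i(g)=\int_0^{\T}t\expn^{\lambda_it}c_i^Tg(t)b_i\,dt,\qquad i=1,\dots,r.
\end{gather*}
Optimality enters only through the following lemma.

\begin{lem}\label{lem}
If $\hat\Sigma$ is locally optimal and \eqref{diag} holds, then $h$ and $\hat h$ have the same moments $M_c$, $M_b$ and $M_\lambda^1,\dots,M_\lambda^r$.
\end{lem}

\begin{proof}
Let $X,Y,Z$ be real matrices with $X\hat A=\hat AX$. The triple $(\hat A+\epsilon X,\hat B+\epsilon Y,\hat C+\epsilon Z)$ has the impulse response $(\hat C+\epsilon Z)\expn^{\epsilon tX}\expn^{\hat At}(\hat B+\epsilon Y)$, which is smooth in $(\epsilon,t)$. We differentiate its squared error under the integral sign at the minimizer $\epsilon=0$. With $g=h-\hat h$, this gives
\begin{equation}\label{var}
\int_0^{\T}\trace\Big(g(t)^T\big[Z\expn^{\hat At}\hat B+\hat C\expn^{\hat At}Y+t\,\hat CX\expn^{\hat At}\hat B\big]\Big)dt=0 .
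\end{equation}
This identity is linear in $(X,Y,Z)$, and the real and imaginary parts of a matrix commuting with the real matrix $\hat A$ commute with $\hat A$. So \eqref{var} holds for complex $X,Y,Z$ with $X\hat A=\hat AX$ as well. Take $Z=e_ke_i^TS$, or $Y=S^{-1}e_ie_j^T$, or $X=S^{-1}e_ie_i^TS$, the other two matrices being zero. The square bracket becomes $\expn^{\lambda_it}e_kb_i^T$, or $\expn^{\lambda_it}c_ie_j^T$, or $t\expn^{\lambda_it}c_ib_i^T$. Since $\trace(g^Txy^T)=x^Tgy$, we obtain $e_k^TM_c(g)e_i=0$, $e_i^TM_b(g)e_j=0$ and $M_\lambda^i(g)=0$.
\end{proof}

We can now prove the main theorem, \cite[Theorem~3.2]{GR}.

\begin{thm}\label{thm:main}
Assume \eqref{diag} and \eqref{spec}. If $\hat\Sigma$ is locally optimal, then
\begin{align}
\tilde C\tilde P_{\T}&=C\tilde P_{2,\T},\label{c1}\\
\tilde Q_{\T}\tilde B&=\tilde Q_{2,\T}B,\label{c2}\\
e_i^T\tilde Q_\infty\big[\tilde P_{\T}-\T\expn^{D\T}\tilde B\tilde B^T\expn^{D\T}\big]e_i
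&=e_i^T\tilde Q_{2,\infty}\big[\tilde P_{2,\T}-\T\expn^{A\T}B\tilde B^T\expn^{D\T}\big]e_i\label{c3}
\end{align}
for $i=1,\dots,r$. Whether or not $\hat\Sigma$ is optimal, these conditions are equivalent, respectively, to
\begin{equation}\label{ck}
\hat F_c=F_c,\qquad \hat F_b=F_b,\qquad \hat F_\lambda^i=F_\lambda^i .
\end{equation}
\end{thm}

\begin{proof}
We identify the right sides as moments of $h$. By \eqref{gram}, those of \eqref{c1} and \eqref{c2} are $M_c(h)$ and $M_b(h)$. Put $A_i=A+\lambda_iI$. Row $i$ of \eqref{Qinf} reads $c_i^TC=-e_i^T\tilde Q_{2,\infty}A_i$, so \eqref{int} yields
\[
M_\lambda^i(h)=c_i^TC\int_0^{\T}t\expn^{A_it}dt\;Bb_i
=e_i^T\tilde Q_{2,\infty}\Big[\int_0^{\T}\expn^{A_it}dt-\T\expn^{A_i\T}\Big]Bb_i ,
\]
which is the right side of \eqref{c3}. Next, we apply \eqref{int} to the Kronecker sums in $F_c$, $F_b$ and $F_\lambda^i$. Using \eqref{kron} and $\Pi_iK=K\Pi_i$, we get
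\begin{align*}
F_c&=\int_0^{\T}\big(\expn^{Dt}\tilde B\otimes h(t)\big)\vect(I)\,dt=\vect M_c(h),\\
F_b&=\int_0^{\T}\big(h(t)^T\otimes\expn^{Dt}\tilde C^T\big)\vect(I)\,dt=\vect M_b(h),\\
F_\lambda^i&=-\int_0^{\T}t\,\vect^T(I)\big(h(t)\otimes\expn^{\lambda_it}c_ib_i^T\big)\vect(I)\,dt=-M_\lambda^i(h).
\end{align*}
The left sides arise from the right sides when $(A,B,C)$ is replaced by $(D,\tilde B,\tilde C)$ or by $(\hat A,\hat B,\hat C)$. The same computation applies to these two triples, and both have the impulse response $\hat h$. Thus, in either form, the three conditions say that $M_c(\hat h)=M_c(h)$, $M_b(\hat h)=M_b(h)$ and $M_\lambda^i(\hat h)=M_\lambda^i(h)$. This proves the equivalence, and Lemma~\ref{lem} gives the necessity.
\end{proof}

\begin{remark}
With $G(s)=\int_0^{\T}\expn^{-st}h(t)\,dt$, we have
\[
M_c(h)e_i=G(-\lambda_i)b_i,\qquad e_i^TM_b(h)=c_i^TG(-\lambda_i),\qquad M_\lambda^i(h)=-c_i^TG'(-\lambda_i)b_i,
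\]
and likewise for $\hat h$. Hence, the interpolation conditions of \cite{SG,DKM21} are a third way of writing the same equalities of moments.
\end{remark}

We turn to the IRKA-type iteration of \cite{GR}, which is not needed for Theorem~\ref{thm:main}. One step starts from the data $D,\tilde B,\tilde C$ of the current model and proceeds as follows.
\begin{enumerate}
\item Compute $V_0$ and $W_0$ from
\begin{equation}\label{syl}
\begin{aligned}
AV_0+V_0D&=\expn^{A\T}B\tilde B^T\expn^{D\T}-B\tilde B^T,\\
A^TW_0+W_0D&=\expn^{A^T\T}C^T\tilde C\expn^{D\T}-C^T\tilde C .
\end{aligned}
\end{equation}
\item Choose $n\times r$ matrices $V$ and $W$ whose ranges contain those of $V_0$ and $W_0$, for instance by orthonormalization. The matrix $W^TV$ is assumed to be invertible.
\item With $L=(W^TV)^{-1}W^T$, set $\hat A=LAV$, $\hat B=LB$ and $\hat C=CV$.
\end{enumerate}
To describe the residuals, we write $\pro=VL$, $\cV=V\otimes I$, $\cL=L\otimes I$ and
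\begin{gather*}
\beta=(B\otimes\tilde B)\vect(I),\qquad \gamma^T=\vect^T(I)(C\otimes\tilde C),\qquad \Phi=K^{-1}(\expn^{K\T}-I),\\
\Delta_B=L\big(\expn^{A\pro\T}-\expn^{A\T}\big)B,\qquad
\Delta_C=C\big(\expn^{\pro A\T}-\expn^{A\T}\big)V .
\end{gather*}
The next theorem holds for every step. At a fixed point, $D,\tilde B,\tilde C$ are also the data of the new model, and the theorem gives the residuals in the optimality conditions \eqref{ck}, as in \cite[Theorem~3.3]{GR}. The proof condenses the projection argument used there into two identities. An interpolatory version of the result is \cite[Theorem~4.1]{DKM21}.

\begin{thm}\label{thm:res}
Let $\hat A,\hat B,\hat C$ result from steps 1--3 with the data $D,\tilde B,\tilde C$, and assume \eqref{spec}. Then $\hat F_c-F_c=E_c$, $\hat F_b-F_b=E_b$ and $\hat F_\lambda^i-F_\lambda^i=E_{\lambda,1}^i+E_{\lambda,2}^i$, where
\begin{align*}
E_c&=(I\otimes\hat C)\,[I\otimes\hat A+D\otimes I]^{-1}\big(\expn^{D\T}\tilde B\otimes\Delta_B\big)\vect(I),\\
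E_b&=(\hat B^T\otimes I)\,\hat K^{-T}\big(\Delta_C^T\otimes\expn^{D\T}\tilde C^T\big)\vect(I),\\
E_{\lambda,1}^i&=\hat\gamma^T\hat K^{-1}\Pi_i\big(\hat K^{-1}-\T I\big)\big(\Delta_B\otimes\expn^{D\T}\tilde B\big)\vect(I),\\
E_{\lambda,2}^i&=\gamma^T\expn^{K\T}\big(\cV\hat K^{-1}\cL-K^{-1}\big)\Pi_i\big(\Phi-\T\expn^{K\T}\big)\beta .
\end{align*}
\end{thm}

\begin{proof}
Step 3 gives $\hat K=\cL K\cV$, $\hat\beta=\cL\beta$ and $\hat\gamma^T=\gamma^T\cV$. By \eqref{syl}, the vectors $v=\vect(V_0^T)$ and $w=\vect(W_0^T)$ satisfy $v=\Phi\beta$ and $w^T=\gamma^T\Phi$. By step 2, $\cV\cL v=v$ and $w^T\cV\cL=w^T$. Consequently,
\begin{equation}\label{pg}
\cL(\expn^{K\T}-I)\beta=\cL Kv=\hat K\cL v,\qquad
\gamma^T(\expn^{K\T}-I)\cV=w^TK\cV=w^T\cV\hat K .
\end{equation}
From $\hat AL=LA\pro$ and $V\hat A=\pro AV$ we get $\expn^{\hat A\T}\hat B=L\expn^{A\pro\T}B$ and $\hat C\expn^{\hat A\T}=C\expn^{\pro A\T}V$. Hence,
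\begin{align*}
\delta&:=\expn^{\hat K\T}\hat\beta-\cL\expn^{K\T}\beta=\big(\Delta_B\otimes\expn^{D\T}\tilde B\big)\vect(I),\\
\eta^T&:=\hat\gamma^T\expn^{\hat K\T}-\gamma^T\expn^{K\T}\cV=\vect^T(I)\big(\Delta_C\otimes\tilde C\expn^{D\T}\big).
\end{align*}
Adding $\delta$ and $\eta^T$ to the equations \eqref{pg} and multiplying by $\hat K^{-1}$ gives the two identities
\begin{equation}\label{key}
\hat\Phi\hat\beta=\cL v+\hat K^{-1}\delta,\qquad
\hat\gamma^T\hat\Phi=w^T\cV+\eta^T\hat K^{-1}.
\end{equation}

Multiplying the first from the left by $\hat C\otimes I=(C\otimes I)\cV$, we find
\[
(\hat C\otimes I)\hat\Phi\hat\beta-(C\otimes I)\Phi\beta=(\hat C\otimes I)\hat K^{-1}\delta .
\]
This is $\hat F_c-F_c=E_c$ with the factors of all Kronecker products interchanged, which only applies the permutation $\vect(N)\mapsto\vect(N^T)$, $N\in\C^{p\times r}$, to each term. Multiplying the second from the right by $\hat B\otimes I=\cL(B\otimes I)$ gives the transpose of $\hat F_b-F_b=E_b$.

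Finally, $F_\lambda^i=\gamma^TK^{-1}\Pi_iz$ with $z=(\Phi-\T\expn^{K\T})\beta$, and \eqref{key} shows that $\hat z=\cL z+(\hat K^{-1}-\T I)\delta$. Since $\Pi_i\cL=\cL\Pi_i$, it follows that
\[
\hat F_\lambda^i-F_\lambda^i=E_{\lambda,1}^i+\gamma^TR\,\Pi_iz,\qquad R=\cV\hat K^{-1}\cL-K^{-1}.
\]
By \eqref{pg}, $\gamma^T(\expn^{K\T}-I)R=w^T\cV\cL-w^T=0$. So $\gamma^TR\,\Pi_iz=\gamma^T\expn^{K\T}R\,\Pi_iz=E_{\lambda,2}^i$.
\end{proof}

\section{Conclusions}

Under assumptions \eqref{diag} and \eqref{spec}, the Gramian and Kronecker conditions of Goyal and Redmann both state that the original and the reduced impulse response share three families of moments. A variation commuting with $\hat A$ shows that a locally optimal model has this property, and the two integrals in \eqref{int} put the moments into either form. The residual formulas for their iteration follow from the two identities \eqref{key}. Like the original theorem, Theorem~\ref{thm:main} gives necessary conditions only and does not cover non-diagonalizable $\hat A$, for which we refer to the gradient formulas in \cite{DKM22}.

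\end{document}
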